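\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}

\begin{document}\sloppy
\title{How Deep Must a Feedforward Network of Spiking Neurons Be\\ if Its Neurons Rest?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ramaswamy and Banerjee showed that, in their axiomatic model of spiking neurons, every feedforward network has an equivalent of depth two. They concluded that depth cannot constrain computation until more is assumed about physiology. Their equivalent network, however, contains a neuron that fires for as long as the input lasts, whereas in the regime they identify as biologically relevant, every neuron falls silent from time to time. We ask what wiring a computation requires if the network has to stay in that regime. We answer this for all finite-state tasks whose stimuli may be separated by long pauses, without adding any axiom. The least depth that suffices is given exactly by a combinatorial invariant of the task, and it is computable. It can be arbitrarily large: the $n$-back task needs $n$ hidden layers, whatever the number of neurons and their response properties. More generally, we give an algorithm that decides, for any task and any prescribed layer widths, whether some choice of neurons performs the task. Whenever one does, so does a choice with short time constants and spikes on a discrete grid. Thus real-valued spike times, on which the depth-two construction relies, cannot make up for a single missing layer or neuron.
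\end{abstract}

\section{Introduction}
Wiring diagrams are now available for entire insect brains \citep{dorkenwald}, and they can predict neural activity when the function of a circuit is known well enough to fit its remaining parameters \citep{lappalainen}. It is less clear what a wiring diagram implies when those parameters are left completely free. \citet{rb} made this question precise. They described a spiking neuron by three axioms and looked for transformations of spike-trains that an architecture cannot effect with any neurons obeying them. They found such transformations for some architectures, and \citet{ramaswamy} went on to relate architectures to hierarchies of transformations. For depth, their finding was negative: every feedforward network is equivalent to one with a single hidden neuron.

That equivalence concerns inputs of finite duration. On continuing input, a network need not even have a unique output. To secure one, \citet{rb} introduced the \emph{Gap criterion}, which asks that each neuron repeatedly stay silent for twice its relative refractory period, and they argued that neurons in the brain commonly do so. We call such a silence a \emph{rest}. The hidden neuron in their depth-two construction keeps the input history in the digits of its interspike intervals, and it never rests while input keeps arriving. The construction may therefore replace a network that operates in the Gap regime by one that does not. This suggests two questions that appear not to have been asked. (1) How deep must a network be to carry out a given computation while all its neurons keep resting? (2) Given a computation and an architecture, can one tell whether some choice of resting neurons will do?

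We study these questions for finite-state tasks. Stimuli arrive against a steady background, with pauses of any length, and the response to each is prescribed by a finite automaton. A rest erases whatever a neuron was holding, so a neuron has to fire in order to remember and has to forget in order to rest. Moreover, the occasions on which it forgets are dictated by the neurons upstream of it. We show that this accounts for all the constraints on layered networks. The least number of hidden layers equals an invariant $\delta(M)$ of the automaton $M$, defined by a short recursion on words (Theorem~\ref{thm:formula}). For arbitrary layer widths, it is decidable whether the task can be performed, and neurons of finite precision are as good as any (Theorem~\ref{thm:decide}). \citet{rb} proposed the exact characterization of what an architecture cannot do as a long-term goal. These two theorems supply one for layered architectures and finite-state tasks in the Gap regime. We also find that the depth-two equivalence gives way to a strict hierarchy (Theorem~\ref{thm:hierarchy}).

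Recent results on depth in spiking networks concern specific neuron models. \citet{nguyen} and \citet{hundrieser} exhibit functions that integrate-and-fire networks with one hidden layer cannot represent. The latter also build memories of the last $n$ input spikes in depth $O(\log n)$, from neurons whose subthreshold potential retains a trace of its input indefinitely, which the axioms used here exclude. Our lower bounds hold at every depth and for all neurons obeying the axioms. Our methods are closer to the theory of cascades of automata \citep{krohn,zeiger}. Strict height hierarchies are known there when each input either resets a component or leaves it unchanged \citep{borelli25,borelli26}. The components that arise here have arbitrary dynamics and possibly uncountably many states, and are restricted only in that each must be reset now and then. Most of our work lies in reducing these to finitely many possibilities.

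\section{Notation and Preliminaries}
Time runs forward and is measured in units of the absolute refractory period. A \emph{spike-train} is a subset of $\mathbb R$, possibly unbounded in both directions, whose points are at least $1$ apart. Something happens \emph{at bounded intervals} if, for some $T$, it happens in every interval of length $T$. We use the phrase for discrete steps as well.

A \emph{factor} of a finite or bi-infinite word is a finite block of consecutive letters. A walk in a directed graph is regarded as a word whose letters are edges. Loops and parallel edges are allowed.

\section{The Neuron Model and the Gap Regime}
We use the model of \citet{rb} unchanged. A \emph{neuron} has time constants $\Upsilon>0$ and $\rho\ge1$, a threshold $\tau>0$, and a bounded potential function $P(\chi;x)\le\tau$. At time $t$, the argument $\chi$ lists the afferent spikes in $(t-\Upsilon,t)$ and $x$ lists the neuron's own spikes in $(t-\rho,t)$, both relative to $t$. The function $P$ is arbitrary, subject to three axioms.
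\begin{enumerate}
\item $P(\chi;x)<\tau$ if $x$ contains a spike less than one time unit old.
\item $P(\chi;x)\le P(\chi;\emptyset)$.
\item $P(\emptyset;\emptyset)=0$.
\end{enumerate}
A spike-train is \emph{consistent} with the afferent trains if it consists exactly of the times at which $P=\tau$.

A \emph{network} is a finite acyclic graph of input lines and neurons, in which every neuron has a path to a designated output neuron. The other neurons are \emph{hidden}. The \emph{depth} is the length of a longest path from an input line to the output neuron. A \emph{run} on a given input assigns a consistent spike-train to every neuron.

A \emph{rest} of a neuron is an open interval of length $2\rho$ in which it does not spike. An input is a \emph{Gap input} for a network $\N$ if it has a run in which every neuron rests at bounded intervals. We write $\G_\N$ for the set of Gap inputs. A \emph{Flush input} is, up to a shift of time, one with finitely many spikes. The following is a form of Lemmas 1 and 2 and Corollary 1 of \citet{rb}; we include the short proof.

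\begin{lemma}[Gap Lemma]\label{lem:gap}
In (a) and (b), let $x,x'$ be spike-trains of one neuron, consistent with afferent trains $\chi,\chi'$ respectively, and let $t<t'$.
\begin{enumerate}
\item[(a)] If $\chi,\chi'$ agree on $(t-\Upsilon,t')$ and $x,x'$ agree on $(t-\rho,t)$, then $x,x'$ agree on $[t,t')$.
\item[(b)] If $\chi,\chi'$ agree on $(t-\Upsilon-\rho,t')$ and $x$ has a rest ending at $t$, then $x,x'$ agree on $[t,t')$.
\item[(c)] A Gap input of a network has a unique run. There is a $T$ such that, whenever another input agrees with it on an interval $(t-T,t')$, every run on that input agrees with this run on $[t,t')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At the earliest disagreement in $[t,t')$, the arguments of $P$ would be the same in both cases. (b) At each time in $(t-\rho,t)$, the neuron producing $x$ is below threshold with no spike of its own in its window. By Axiom 2, $x'$ has no spike there either, and (a) applies. (c) Apply (b) to the neurons in topological order. Each adds a bounded amount to the time needed for the runs to agree.
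\end{proof}

\section{Finite-State Tasks as Input-to-Output Transformations}
A familiar example of the computations we have in mind is the \emph{$n$-back task} \citep{kirchner}. In its usual form, a subject sees a sequence of stimuli and responds whenever the current one equals the one shown $n$ stimuli earlier. The correct response depends on the order of the stimuli and not on their spacing.

\begin{definition}[Task]
A \emph{task} $M$ consists of a finite set $Q$ of at least two states, a finite set $A$ of stimuli, transitions $q\mapsto q\cdot a$, and responses $\omega(q,a)\in\{0,1\}$. A word $w$ is \emph{synchronizing} if $q\cdot w$ is the same for all $q$. We assume that a synchronizing word exists, that every state can be reached from every other, and that any two states give different responses to some word.\footnote{These assumptions lose nothing. Without a synchronizing word there are no fading presentations, as defined below. With one, the states that fading presentations visit are closed under transitions and mutually reachable. Indistinguishable states can be merged.}
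\end{definition}

To present a task to a network, divide time into \emph{frames} $[10i,10i+10)$, for $i\in\mathbb Z$. A clock line spikes at the start of every frame.\footnote{Some background activity is necessary. By Axioms 2 and 3, a long enough silence on all lines erases the memory of any network.} There is one further line for each stimulus. A frame is either blank or carries one stimulus, as a spike on that stimulus's line at time $10i$. Such an input is a \emph{presentation}.

\begin{definition}[Performing a task]
A presentation is \emph{fading} if, for some $T$, the stimuli in any $T$ consecutive frames form a synchronizing word. It then determines the state of $M$ before each frame. Its \emph{prescribed output} consists of the times $10i+5$ for which frame $i$ is entered in a state $q$ and carries a stimulus $a$ with $\omega(q,a)=1$. A network \emph{performs} $M$ if every fading presentation is a Gap input for it and elicits the prescribed output.
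\end{definition}

For the $n$-back task, the fading presentations are simply those in which stimuli occur at bounded intervals. We will often use the following observation. Given a state $q$ and a finite stretch of frames, some fading presentation enters that stretch in state $q$. Indeed, precede the stretch by endless repetitions of a synchronizing word and then a word leading to $q$, and follow it by endless repetitions of the synchronizing word.

Our definition asks the network to be in the Gap regime whenever the task permits it, in the following sense.

\begin{proposition}
If $\N$ performs $M$, then every presentation in $\G_\N$ is fading.
\end{proposition}
\begin{proof}
Take $T$ from Lemma~\ref{lem:gap}(c), and let $\Lambda$ bound all the time constants. Consider a stretch of frames of the presentation that is longer than $T+\Lambda$, with stimulus word $w$. Append any word $u$, and place the result in a fading presentation that enters it in state $q$. During the last $\Lambda$ time units before $u$, the run does not depend on $q$. By Lemma~\ref{lem:gap}(a), neither do the responses to $u$. Hence $q\cdot w$ does not depend on $q$.
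\end{proof}

\begin{definition}[Layered architectures]
For $n_1,\dots,n_d\in\{1,2,\dots,\infty\}$, let $\Sigma(n_1,\dots,n_d)$ be the set of networks whose hidden neurons can be arranged in layers $1,\dots,d$, with at most $n_j$ in layer $j$, so that each receives spikes only from input lines and earlier layers. The output neuron may receive spikes from all lines and layers.
\end{definition}

Thus $\Sigma(\infty,\dots,\infty)$, with $d$ entries, consists of all networks of depth at most $d+1$. Likewise, $\Sigma(1,\dots,1)$ consists of all networks with at most $d$ hidden neurons.

\section{Networks as Cascades}\label{sec:cascades}
In this section we replace networks by discrete systems. For the sake of a later induction, we allow these systems to read walks in a graph.

A \emph{task graph} $\Gamma$ is a finite directed graph, each of whose edges acts on $Q$ as a map. Walks act by composition, and a walk is \emph{synchronizing} if it acts as a constant. A bi-infinite walk is \emph{fading} if all its factors of some fixed length are synchronizing. There is then exactly one compatible bi-infinite sequence of elements of $Q$, which we call its \emph{task states}. The graph $\Gamma_M$ has one vertex and a loop for each stimulus, so its walks are the words over $A$.

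\begin{definition}[Cascade]
A \emph{cascade} over $\Gamma$ of \emph{shape} $(n_1,\dots,n_d)$ has finitely many components, arranged in $d$ layers with at most $n_j$ in layer $j$. Each component $C$ has an arbitrary nonempty set $X_C$ of states. When an edge $e$ is read, all components move at once, $C$ going from $x$ to $f_C(x,y,e)$. Here $y$ lists the states of the earlier layers before the move. The component is \emph{reset} at this step if $f_C(\cdot,y,e)$ is constant. The cascade is \emph{finite} if every $X_C$ is finite.

The cascade \emph{tracks} $\Gamma$ if there is a \emph{readout} function $h$ with the following property. Along every fading walk, the cascade has a trajectory in which each component is reset at bounded intervals, and $h$ maps the current vertex and cascade state to the current task state.
\end{definition}

\begin{lemma}\label{lem:tocascade}
If a network in $\Sigma(n_1,\dots,n_d)$ performs $M$, then a cascade of shape $(n_1,\dots,n_d)$ tracks $\Gamma_M$.
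\end{lemma}
\begin{proof}[Proof sketch]
Space the stimuli further apart than the network's time constants can bridge. Take the state of a hidden neuron to be its recent spikes just before a stimulus. By the Gap Lemma, a rest is then a reset. The full proof is in the Appendix.
\end{proof}

For the converse, very modest neurons suffice. A \emph{grid network} is one in which every neuron has $\Upsilon=10$ and $\rho\le3$, and can reach threshold only at finitely many rational lags after a clock spike. It has a run on every Flush input, obtained by going through the finitely many candidate spike times in order.

\begin{lemma}\label{lem:tonetwork}
If a finite cascade of shape $(n_1,\dots,n_d)$ tracks $\Gamma_M$, then a grid network in $\Sigma(n_1,\dots,n_d)$ performs $M$.
\end{lemma}
\begin{proof}[Proof sketch]
Each hidden neuron fires five times per frame, at a phase that encodes the state of its component. When the component is reset, the neuron omits the middle three spikes and thereby rests. The full proof is in the Appendix.
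\end{proof}

\section{Complete Words}
Which words force the first $k$ layers of a cascade to forget their past? Fix a periodic fading word $\xi$. A component in the first layer is reset by some letter of $\xi$, so any word containing all the letters of $\xi$ erases the first layer. A component in the second layer is also reset somewhere along $\xi$. It can recognize that place only from the current letter and what the first layer remembers, that is, from a short factor of $\xi$. Any word containing all such factors erases the second layer too. The next definition continues in this way, with a fresh choice of $\xi$ at each level.

\begin{definition}[Complete words]
Every word over $A$, including the empty word, is \emph{$0$-complete}. The \emph{$k$-pieces} of a bi-infinite word are its letters, together with its factors $bva$ such that $a,b\in A$ and $v$ is not $k$-complete. A word $w$ is \emph{$(k+1)$-complete} if there is a periodic fading word all of whose $k$-pieces are factors of $w$. Put
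\[
\delta(M)=\min\{k:\text{every $k$-complete word is synchronizing}\}.
\]
\end{definition}

A word with a $k$-complete factor is itself $k$-complete. We will see in Theorem~\ref{thm:states} that $\delta(M)$ is finite.

\begin{lemma}\label{lem:lower}
If a cascade with $d$ layers tracks $\Gamma_M$, then $\delta(M)\le d$.
\end{lemma}
\begin{proof}
We show by induction on $k$ that the state of the first $k$ layers after a $k$-complete word does not depend on their state before it. For $k=0$ there is nothing to prove.

Let $w$ be $(k+1)$-complete, as witnessed by $\xi=(a_i)$. Fix a trajectory along $\xi$ in which every component is reset. Let $u_i$ be the shortest $k$-complete factor of $\xi$ ending just before $a_i$. It exists, since otherwise $\xi$ would have $k$-pieces longer than $w$. Then $u_ia_i$ is a $k$-piece, so it occurs in $w$. By induction, reading $u_i$ from any state brings the first $k$ layers to the state that they have just before $a_i$ on the fixed trajectory. Their state after $w$ is therefore determined. Given a component $C$ of layer $k+1$, choose $i$ so that $C$ is reset at $a_i$ on the fixed trajectory. Then $C$ undergoes the same reset at the end of the occurrence of $u_ia_i$ in $w$. From there on, its state is determined too. This completes the induction.

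Now let $w$ be $d$-complete, and place it in a fading word that enters it in state $q$. The readout after $w$ equals $q\cdot w$ and does not depend on $q$. So $w$ is synchronizing.
\end{proof}

\section{Complexity Results}
Before proving that this bound is always attained, we work out some consequences. Suppose that some power of a stimulus $\mathsf r$ is synchronizing. Then
\begin{equation}\label{eq:power}
\mathsf r^k\text{ is $k$-complete for every }k.
\end{equation}
Indeed, $\cdots\mathsf{rrr}\cdots$ is fading, and if $\mathsf r^k$ is $k$-complete, then the $k$-pieces of this word have length at most $k+1$.

\begin{theorem}\label{thm:nback}
With two or more stimuli, the $n$-back task is performed by a grid network with $n$ hidden neurons, and by no network of depth at most $n$.
\end{theorem}
\begin{proof}
The state of the task is the list of the last $n$ stimuli. Let the first component copy the stimulus, and let each later one copy its predecessor. Every component is reset at every step, and Lemma~\ref{lem:tonetwork} applies. On the other hand, $\mathsf r^k$ is synchronizing exactly when $k\ge n$. So $\delta(M)\ge n$ by \eqref{eq:power}, and Lemmas~\ref{lem:tocascade} and~\ref{lem:lower} give the lower bound.
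\end{proof}

By Theorem 3 of \citet{rb}, some network of depth two agrees with this grid network on all Flush inputs. We can now show that any reduction of depth must give up some Gap inputs.

\begin{theorem}\label{thm:hierarchy}
For every $n\ge1$ there is a network $\N$ of depth $n+1$ with the following property. If $\N'$ has the same output as $\N$ on all Flush inputs and $\G_\N\subseteq\G_{\N'}$, then $\N'$ has depth at least $n+1$.
\end{theorem}
\begin{proof}
Let $\N$ be the grid network of Theorem~\ref{thm:nback}. A fading presentation is a Gap input for both networks. By Lemma~\ref{lem:gap}(c), neither output changes on $[t,t')$ if we delete all input outside $(t-T,t')$, for a suitable $T$. What remains is a Flush input, so the two outputs agree. Hence $\N'$ performs the $n$-back task.
\end{proof}

This is compatible with the equivalence of the Flush and Gap criteria in Lemma 5 of \citet{rb}. That lemma compares networks on the inputs that are Gap inputs for every network of a class simultaneously. No presentation is a Gap input for every network, since a neuron with $\rho=10$ that echoes the clock never rests.

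Next, we show that every task can be performed. The construction is the classical decomposition into permutation-reset automata (\citealp{zeiger}; see \citealp[Theorem 6.1]{zimmermann}). What we need to add is that all its components are reset on fading input.

\begin{theorem}\label{thm:states}
Every task is performed by a grid network with $|Q|-1$ hidden neurons. Hence $\delta(M)\le|Q|-1$. Equality is attained for every value of $|Q|$.
\end{theorem}
\begin{proof}
Let $m=|Q|$ and $S_0=Q$. For $1\le j<m$, the single component of layer $j$ holds a set $S_j\subseteq Q$ of size $m-j$. For nested sets $S_0\supset\dots\supset S_{j-1}$, define its move on a stimulus $a$ as follows, with primes denoting new states.
\begin{itemize}
\item If $a$ is injective on $S_{j-1}$ and $S_j\subset S_{j-1}$, put $S_j'=S_j\cdot a$.
\item If $a$ is not injective on $S_{j-1}$, choose $S_j'$ of size $m-j$ with $S_{j-1}\cdot a\subseteq S_j'\subset S_{j-1}'$, by a fixed rule that ignores $S_j$. This is a reset.
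\end{itemize}
Other moves are arbitrary. By induction on $j$, a nested chain moves to a nested chain with $S_j\cdot a\subseteq S_j'$, and the choice above is always possible. There are finitely many chains, so every bi-infinite word has a trajectory of nested chains.

If component $j$ is not reset during a word, then at each step the stimulus maps $S_{j-1}$ bijectively onto $S_{j-1}'$. Since $|S_{j-1}|\ge2$, that word is not synchronizing. So on a fading word every component is reset at bounded intervals. The singleton $S_{m-1}$ follows the transitions of $M$, and therefore holds the task state. Now apply Lemmas~\ref{lem:tonetwork} and~\ref{lem:lower}.

For equality, consider counting up to $n$. The states are $0,\dots,n$. The stimulus $\mathsf c$ clears the count. The stimulus $\mathsf r$ adds one, unless the count is already $n$, in which case it elicits a response. By \eqref{eq:power}, $\delta(M)\ge n$.
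\end{proof}

Counting up to $n$ also witnesses the height hierarchy for cascades of reset automata \citep{borelli25,borelli26}. Here it should be compared with counting \emph{modulo} $n$, which takes a single hidden neuron. For that task every fading word contains $\mathsf c$ at bounded intervals, so one component can hold the count. The same is true of any task whose stimuli permute the states, apart from one that clears them. Groups, which are the source of complexity in Krohn--Rhodes theory, thus cost nothing here by themselves.

Width is a separate constraint. In the \emph{$n$-register task} the state consists of $n$ bits. The stimulus $\mathsf c_i$ clears bit $i$, while $\mathsf t_i$ reports and flips it.

\begin{theorem}
The $n$-register task is performed by a network with one hidden layer of $n$ neurons, and by no network of any depth with fewer than $n$ hidden neurons.
\end{theorem}
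\begin{proof}
A word is synchronizing exactly when it contains every $\mathsf c_i$, so one component per bit suffices. Conversely, number the components of a tracking cascade layer by layer. We construct words $w_k$ that bring the first $k$ components to a fixed state and contain $\mathsf c_i$ for at most $k$ values of $i$. Let $w_0$ be empty. The periodic word with period $w_k\mathsf c_1w_k\mathsf c_2\cdots w_k\mathsf c_n$ is fading, so component $k+1$ is reset within one of its blocks $\mathsf c_iw_k$. That block is preceded by $w_k$, so we may take $w_{k+1}=w_k\mathsf c_iw_k$. If there are $m$ components, the readout shows that $w_m$ is synchronizing. Hence $m\ge n$.
\end{proof}

\section{Exact Constraints Imposed by Layered Structure}\label{sec:exact}
We now turn from examples to arbitrary tasks, and prove our two main results.

\begin{theorem}\label{thm:formula}
For every task $M$, the least depth of a network that performs $M$ is $\delta(M)+1$.
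\end{theorem}

\begin{theorem}\label{thm:decide}
There is an algorithm that, given a task $M$ and $n_1,\dots,n_d\in\{1,2,\dots,\infty\}$, decides whether some network in $\Sigma(n_1,\dots,n_d)$ performs $M$. If one does, then a grid network in $\Sigma(n_1,\dots,n_d)$ does. In particular, $\delta(M)$ and the least number of hidden neurons are computable.
\end{theorem}

\subsubsection*{Technical structure of the proof}
A component in the first layer can do no better than to record everything since its last reset. Its only real choice is the set of edges on which it is reset, and there are finitely many such sets. The second layer, however, sees records of unbounded length, and may base its own resets on any property of them. We show that it loses nothing if each record is shortened to a normal form of bounded length. The first layer can then be absorbed into a new finite task graph, and the argument repeated. The delicate point is that different components are reset at different times, so that their records overlap. The normal forms have to agree on the overlaps.

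\subsection{Normal forms of walks}
Fix a task graph $\Gamma$. A set of edges is \emph{unavoidable} if every synchronizing closed walk uses one of them. A fading walk meets such a set at bounded intervals. Indeed, suppose that its factors of length $T$ are synchronizing, and sample its vertex every $T$ steps. A vertex recurs within a bounded number of samples, and this gives a synchronizing closed walk.

Let $\U$ be a nonempty family of unavoidable sets. A walk is \emph{full} if it meets every member of $\U$. A \emph{key} is a full walk with no proper full factor. A \emph{bridge} is a walk $bva$, where $a,b$ are edges, such that $bv$ and $va$ are full but $v$ is not. The shortest full prefix and shortest full suffix of a bridge are keys, called its \emph{initial} and \emph{final} keys. The part of a bridge after its initial key is its \emph{tail}, which is never empty.

The next definition adapts the decomposition of a word at first and last occurrences of letters, due to \citet{green}.

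\begin{definition}[Normal form]
A \emph{trim} of a nonempty walk $w$ is an interval of positions obtained from all of $w$ by any sequence of the following operations: delete everything after the first occurrence of some edge in the current interval, or delete everything before the last occurrence of some edge in it. A position is \emph{marked} if it is the first or last occurrence of its edge in some trim. A \emph{filler} is a maximal nonempty interval of unmarked positions.

The \emph{type} of a walk consists of its two end vertices, its set of edges and its action on $Q$. Fix a shortest walk of each type. The \emph{normal form} $\overline w$ is obtained from $w$ by replacing each filler with the fixed walk of its type. We call $w$ \emph{normal} if $\overline w=w$.
\end{definition}

\begin{lemma}\label{lem:normal}
\begin{enumerate}
\item[(a)] The lengths of normal forms have a bound computable from $\Gamma$.
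\item[(b)] $\overline w$ is normal and has the type of $w$. If $e$ is an edge and $we$ is a walk, then $\overline w e$ and $we$ have the same normal form.
\item[(c)] Let $w=ps$, where $p$ is the shortest full prefix. Then $\overline w=\overline p\,s'$, where $\overline p$ is the shortest full prefix of $\overline w$ and $s'$ acts as $s$ does. The symmetric statement holds for suffixes.
\item[(d)] $\overline w$ is a key if and only if $w$ is, and likewise for bridges.
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\subsection{Removing a layer}
What remains of a task once the first layer has been chosen is described by the following graph, which is in the spirit of the derived categories of \citet{tilson}.

\begin{definition}[Derived graph]
The task graph $\Gamma/\U$ has the normal keys as its vertices and the normal bridges as its edges. A bridge leads from its initial key to its final key, and acts on $Q$ as its tail does.
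\end{definition}

By Lemma~\ref{lem:normal}, this graph is well defined, finite and computable.

\begin{lemma}\label{lem:peel}
\begin{enumerate}
\item[(a)] If a cascade of shape $(n_1,\dots,n_d)$ tracks $\Gamma$, then a cascade of shape $(n_2,\dots,n_d)$ tracks $\Gamma/\U$ for some $\U$ with $|\U|\le n_1$.
\item[(b)] If a finite cascade of shape $(n_2,\dots,n_d)$ tracks $\Gamma/\U$, then a finite cascade of shape $(|\U|,n_2,\dots,n_d)$ tracks $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each component of the first layer, the edges that reset it form an unavoidable set, because repeating a synchronizing closed walk gives a fading walk. Let $\U$ consist of these sets. (If the layer is empty, use the set of all edges.) Reading a key $p$ brings the first layer to a state $y(p)$ that depends only on $p$.

Expand a bi-infinite walk in $\Gamma/\U$ to one in $\Gamma$ by concatenating the tails of its edges. A key followed by the tail of an edge leaving it ends with the next key. Consequently, whenever the walk is at $p$, its expansion has just read $p$. Tails have bounded length, so a fading walk expands to a fading walk, with the same task states at corresponding times.

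Form a cascade over $\Gamma/\U$ from the components of layers $2,\dots,d$. On an edge leaving $p$, let them move as they would in the original cascade along the tail of that edge, with the first layer started in $y(p)$. The new state of a component depends only on its old state, the old states of the earlier layers, and the edge. If the component is reset anywhere in the tail, the new state does not depend on its old state. So the original trajectory along an expansion, sampled at the ends of the tails, is a trajectory with resets at bounded intervals. The original readout applies, since $p$ supplies both the vertex of $\Gamma$ and the state $y(p)$.

(b) For each $U\in\U$, take a first-layer component whose states are the normal walks. On reading $e$ in state $w$, it moves to $e$ if $e\in U$ or if $we$ is not a walk, and to $\overline{we}$ otherwise. Fix a fading walk in $\Gamma$. By Lemma~\ref{lem:normal}(b), the component has a trajectory on which it holds the normal form of the suffix of the past that starts at the latest edge in $U$. It is reset at bounded intervals.

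The longest of these suffixes is the shortest full suffix $g$ of the past, and any of them that is full equals $g$. So the state of the first layer determines $\overline g$. Write $g=ps$, where $p$ is the shortest full prefix of $g$. Then $p$ is a key. When the next edge $e$ arrives, there are two cases.
\begin{itemize}
\item If $ge$ without its first edge is not full, then the new $g$ is $ge$, and $p$ is unchanged.
\item Otherwise $ge$ is a bridge with initial key $p$ and tail $se$. Its final key becomes both the new $g$ and the new $p$. Call such a step an \emph{event}.
\end{itemize}
Events occur at bounded intervals, since the length of $g$ is bounded. By Lemma~\ref{lem:normal}(c,d), the bridges $\overline{ge}$ at successive events form a walk in $\Gamma/\U$, whose current vertex is $\overline p$. Its edges act as do the stretches of the original walk between events. It is therefore fading, and its task states are those of the original walk just after the events.

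By Lemma~\ref{lem:normal}(b,d), the state of the first layer and the edge $e$ determine $\overline{ge}$, and whether there is an event. Place the given cascade after the first layer. Let it read $\overline{ge}$ at each event and stand still otherwise. It then has a trajectory with resets at bounded intervals, on which its readout gives the task state at the end of $p$. Applying $s$ gives the current task state. Both $\overline p$ and the action of $s$ can be read from $\overline g$, by Lemma~\ref{lem:normal}(c), so this defines a readout.
\end{proof}

Call a task graph \emph{settled} if the cascade with no layers tracks it, that is, if on its fading walks the task state is a function of the vertex.

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
Consider the following condition.
\begin{quote}
$(*)$ There are task graphs $\Gamma_0=\Gamma_M$ and $\Gamma_j=\Gamma_{j-1}/\U_j$, with $|\U_j|\le n_j$ for $1\le j\le d$, such that $\Gamma_d$ is settled.
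\end{quote}
If a network in $\Sigma(n_1,\dots,n_d)$ performs $M$, then $(*)$ holds, by Lemmas~\ref{lem:tocascade} and~\ref{lem:peel}(a). If $(*)$ holds, then a grid network in that class performs $M$, by Lemmas~\ref{lem:peel}(b) and~\ref{lem:tonetwork}.

It remains to decide $(*)$. The finitely many types of walks in a task graph can be listed by breadth-first search. This gives the unavoidable sets, and hence the finitely many choices at each stage. Finally, a task state $q$ occurs at a vertex $v$ on some fading walk exactly when two conditions hold: some walk that begins with a synchronizing closed walk ends at $v$ and maps $Q$ to $q$; and some synchronizing closed walk can be reached from $v$. These conditions are necessary because a fading walk contains synchronizing closed walks at bounded intervals. They are sufficient because the two closed walks can be repeated forever. Both can be checked from the list of types, so we can decide whether $\Gamma_d$ is settled. The last assertion of the theorem follows from Theorems~\ref{thm:states} and~\ref{thm:formula}.
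\end{proof}

\subsection{The depth formula}
When width is unlimited, each layer can use all the unavoidable sets at once. The vertices of the resulting graphs turn out to spell complete words.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Lemmas~\ref{lem:tocascade} and~\ref{lem:lower} give the lower bound. For the upper bound, put $\Gamma_0=\Gamma_M$ and $\Gamma_{k+1}=\Gamma_k/\U_{k+1}$, where $\U_{k+1}$ consists of all unavoidable sets of $\Gamma_k$. By Lemmas~\ref{lem:peel}(b) and~\ref{lem:tonetwork}, it suffices to show that $\Gamma_{\delta(M)}$ is settled.

We attach a word $W(v)$ over $A$ to each vertex of $\Gamma_k$, and a nonempty word $\langle e\rangle$, acting as $e$ does, to each edge. For a walk $\pi=e_1\cdots e_r$ starting at $v$, write $\langle\pi\rangle=\langle e_1\rangle\cdots\langle e_r\rangle$ and $W(\pi)=W(v)\langle\pi\rangle$. In $\Gamma_0$, the vertex receives the empty word and $\langle a\rangle=a$. A vertex $p$ of $\Gamma_{k+1}$ is a walk in $\Gamma_k$, and receives the word $W(p)$ of that walk. An edge of $\Gamma_{k+1}$ with tail $s$ receives $\langle s\rangle$.

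For every walk $\pi$, the word $W(\pi)$ ends with the word of the last vertex of $\pi$. This is trivial in $\Gamma_0$. If it holds in $\Gamma_k$, then $W$ takes suffixes and factors of a walk in $\Gamma_k$ to suffixes and factors of its word. An edge of $\Gamma_{k+1}$ has the same word $W$ as the bridge that it is, and the bridge ends with its final key. So the statement holds for edges of $\Gamma_{k+1}$, and hence for walks.

We claim that $W(v)$ is $k$-complete for every vertex $v$ of $\Gamma_k$. This is clear for $k=0$. Assume it for $k$, and let $p$ be a vertex of $\Gamma_{k+1}$. As a walk in $\Gamma_k$, it meets every unavoidable set. So the set of edges that it does not use is not unavoidable. In other words, some synchronizing closed walk $\gamma$ uses only edges of $p$. Let $\xi$ be the periodic fading word with period $\langle\gamma\rangle$.

Consider a $k$-piece of $\xi$. Its last letter lies in a block $\langle e\rangle$, where $e$ is an edge of $\gamma$, leaving a vertex $v$, say. In $\xi$, this block is immediately preceded by $W(v)$. If the piece began before this occurrence of $W(v)$, its interior would contain $W(v)$ and so be $k$-complete, which is excluded. Hence the piece is a factor of $W(v)\langle e\rangle=W(e)$, which is a factor of $W(p)$. Thus $W(p)$ is $(k+1)$-complete, and the claim follows.

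Now take $k=\delta(M)$. Whenever a bi-infinite walk in $\Gamma_k$ is at $v$, the word spelled by its past ends with $W(v)$. By the claim, this word is synchronizing. So $v$ determines the task state, and $\Gamma_k$ is settled.
\end{proof}

\section{Discussion}
The depth-two theorem of \citet{rb} suggests that the depth of a feedforward circuit says little until more is known about its neurons. We have seen that a coarse fact about the circuit's activity can stand in for such knowledge. If every neuron keeps resting while a finite-state task is carried out, then the task requires a definite number of layers. That number can be computed from the task alone, and no increase in width, time constants or precision will lower it.

The lower bounds use two assumptions. One is that the neurons rest on every fading presentation. The other is that the pauses between stimuli may be long compared with the neurons' time constants. The pauses need not be extreme: for $d$ hidden layers with time constants at most $\Lambda$, the proof of Lemma~\ref{lem:tocascade} uses evenly spaced stimuli about $(2d+1)\Lambda$ apart.

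Some questions remain. Our lower bounds apply to all feedforward networks, but the exact test is for layered architectures in which all forward connections are available. For a sparser wiring diagram it gives only a necessary condition. There, two neurons may have different sets of ancestors, and we do not know whether the problem stays decidable. Each layer removed may enlarge the task graph considerably, and we have no elementary bound on the running time. Finally, the neurons of a grid network are specified by finite tables. It would be of interest to know whether a standard model, such as the Spike Response Model, always attains depth $\delta(M)+1$.

\section*{Appendix: Proofs}
\subsection*{Proofs from Section~\ref{sec:cascades}}
\begin{proof}[Proof of Lemma~\ref{lem:tocascade}]
Let $\Lambda$ bound every $\Upsilon$ and $\rho$ in the network. Put $\Lambda_j=(2(d-j)+1)\Lambda$ for $0\le j\le d$, and choose a multiple $B$ of $10$ with $B\ge\Lambda_0+10$. Present each fading word $(a_i)$ with $a_i$ at time $iB$ and all other frames blank. This presentation is fading, so it has a unique run. The components will be the hidden neurons. The state of a neuron in layer $j$ before step $i$ is the set of its spikes in $[iB-\Lambda_j,iB)$, relative to $iB$.

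\emph{Moves and resets.} Let $C$ be a neuron in layer $j$. Compare two steps, possibly from different runs, each shifted to begin at time $0$. Suppose that they have the same stimulus $a$ and the same states $y$ in the layers before $j$. The input lines agree on $[-\Lambda_0,B)$. Applying Lemma~\ref{lem:gap}(a) layer by layer, we find that all afferents of $C$ agree on $[-\Lambda_{j-1},B)$. The next state of $C$ is then the same in the two steps in either of the following cases.
\begin{enumerate}
\item The present states of $C$ are the same. This follows from Lemma~\ref{lem:gap}(a).
\item In one of the steps, $C$ has a rest ending at some $t\in(-\Lambda_j,B-\Lambda_j]$. Here $t-\Upsilon-\rho>-\Lambda_{j-1}$, so Lemma~\ref{lem:gap}(b) gives agreement on $[t,B)$, which contains $[B-\Lambda_j,B)$.
\end{enumerate}
We may therefore define $f_C$ so that it agrees with all the runs, and so that $f_C(\cdot,y,a)$ is constant whenever $(y,a)$ occurs together with a rest as in the second case. The remaining values are arbitrary. Each run gives a trajectory. The intervals $(iB-\Lambda_j,(i+1)B-\Lambda_j]$ cover the time axis, so $C$ is reset at bounded intervals.

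\emph{Readout.} The prescribed output has no spike in $(iB-\Lambda,iB)$. By Lemma~\ref{lem:gap}(a), the response at step $i$ is therefore a function of the stimulus and the cascade state. Suppose that two fading words give the same cascade state before step $0$, with task states $q$ and $q'$. Given any word $u$, replace both futures by $u$ followed by endless repetitions of a synchronizing word. The new words are fading, and by Lemma~\ref{lem:gap}(c) their runs are unchanged before time $0$. Their trajectories coincide from step $0$ on, so $q$ and $q'$ give the same responses to $u$. As $u$ was arbitrary, $q=q'$. Thus the cascade state determines the task state.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tonetwork}]
Deleting the blanks from a fading presentation leaves a fading word. Take a trajectory along it with resets at bounded intervals, and let the cascade stand still, with no reset, in blank frames. Since $|Q|\ge2$, stimuli occur at bounded intervals, so resets occur at bounded intervals of time.

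For each component $C$, fix an injection $\kappa:X_C\to(0,1)\cap\mathbb Q$. Suppose that $C$ moves from $x$ to $x'$ in the frame starting at time $b$. Its neuron is to spike at
\[
b+\kappa(x),\quad b+2+\kappa(x),\quad b+4+\kappa(x),\quad b+6+\kappa(x),\quad b+8+\kappa(x'),
\]
with the middle three spikes omitted if $C$ is reset. Give the neuron $\Upsilon=10$, $\rho=3$ and $\tau=1$, and connect it to all input lines and earlier layers. A reset produces a silence longer than $7$, which contains a rest.

We define $P$ with values in $\{0,1\}$. Let $b$ be the latest clock spike in the input window at time $t$. Set $P=0$ unless $b$ exists, the neuron has no spike in $(t-1,t)$, and $t=b+2j+\kappa(z)$ for some $j\in\{0,\dots,4\}$ and $z\in X_C$. For $j\ge1$, the afferent spikes in $[b,b+1)$ reveal the stimulus, if any, and the states of the earlier layers. They thus determine the map $F:X_C\to X_C$ applied in this frame, and whether $C$ is reset. If these spikes are not of the expected form, set $P=0$. In the remaining cases, use the following rule.
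\begin{itemize}
\item If $j\ge1$ and $C$ is reset, then $P=1$ exactly when $j=4$ and $z$ is the value of $F$.
\item Otherwise, $P=1$ exactly when the neuron's own window is empty, or contains a spike at $b+2(j-1)+\kappa(x)$ with $z=x$ (if $j\le3$) or $z=F(x)$ (if $j=4$).
\end{itemize}
Axioms 1 and 3 are immediate. Axiom 2 holds because each condition for $P=1$ remains true when the neuron's own window is emptied.

The intended spike-train is consistent with this rule. Whenever the second clause applies, the intended train has exactly one spike in $(b+2j-2,b+2j-1)$. That spike is more than $1$ and less than $3$ time units old. So the window is not empty, and the clause selects exactly the intended $z$. The first clause gives the intended behaviour in the rest of a frame with a reset.

The output neuron has $\Upsilon=10$ and $\rho=1$. It reads the stimulus $a$ and the cascade state from $[b,b+1)$, and applies the readout to obtain $q$. Its potential is at threshold at time $b+5$ if there is a stimulus, $\omega(q,a)=1$, and its own window is empty. Otherwise its potential is zero. This neuron obeys the axioms, gives the prescribed output and rests in every frame.
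\end{proof}

\subsection*{Proofs from Section~\ref{sec:exact}}
\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Both end positions of every trim are marked. We first establish two facts.

\emph{Restriction. Let $u$ be an interval of $w$. Every mark of $w$ inside $u$ is a mark of $u$. If $u$ is a trim of $w$, the converse holds too.}

We show by induction that a trim $J$ of $w$ that meets $u$ does so in a trim of $u$. Suppose that $J$ is cut after the first occurrence of an edge, at position $i$. If $i$ lies in $u$, it is also the first occurrence of that edge in $J\cap u$, so the same operation applies there. If $i$ lies to the right of $u$, the intersection is unchanged. If it lies to the left, the intersection becomes empty. The other operation is symmetric. A first or last occurrence in $J$ that lies in $u$ is also one in $J\cap u$, which proves the first assertion. The second holds because a trim of a trim is a trim.

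\emph{Replacement. If disjoint intervals of unmarked positions are replaced by walks of the same types, then the marks and the normal form are unchanged.}

Each trim of the old walk either contains or avoids each replaced interval, so it has a corresponding interval in the new walk, with the same set of edges. The first occurrence of an edge in the trim is marked, so it is retained. The edge occurs in no earlier replaced interval of the trim, and hence in none of their replacements. The retained position is thus the first occurrence in the corresponding interval. The same holds for last occurrences. By induction on the number of operations, the trims of the two walks correspond, and so do their marks. Corresponding fillers have equal types, since the type of a concatenation is determined by the types of its parts.

(a) Let $E$ be the edge set of $\Gamma$. After a deletion on the right, the last edge of the trim occurs in it only once, and this remains true after deletions on the left. So every later nontrivial deletion on the right shrinks the set of edges in the trim. The same holds with the sides exchanged. Every trim is therefore reached by at most $|E|+1$ nontrivial operations. There are at most $(2|E|+1)^{|E|+1}$ trims, each contributing at most $2|E|$ marks. Between consecutive marks, a normal form has at most one of the finitely many fixed walks.

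(b) The type is clearly preserved, and Replacement shows that $\overline w$ is normal. By Restriction, the fillers of $w$ are unmarked in $we$. So Replacement applies to the passage from $we$ to $\overline we$.

(c) Fullness depends only on the set of edges. Hence $p$ ends at the first occurrence of its last edge, and is a trim. By Restriction, $p$ and $w$ have the same marks inside $p$, so the part of $\overline w$ corresponding to $p$ is $\overline p$. The last position of $p$ is marked. Therefore $\overline p$ is full, while $\overline p$ without its last edge is not. The remainder $s$ consists of marks and whole fillers, so its action is preserved. The argument for suffixes is symmetric.

(d) Whether a walk is a key or a bridge depends only on which of four walks are full: the walk itself, and the walk without its first edge, its last edge, or both. The first and last positions are marked, so passing to the normal form preserves all four sets of edges.
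\end{proof}

\end{document}
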